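# Minimax bounds smaller than the quasi-Fisher bound for generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized linear models with a given link and a given bound on the variance function, in which the law of the response is an unknown and merely measurable function of the linear predictor. For smooth designs we find the exact asymptotic minimax risk for the regression coefficients, and an estimator that attains it. The quasi-likelihood estimator is minimax if and only if the variance function belongs to a natural exponential family carried by the set of possible responses. Otherwise the quasi-Fisher bound is improved by a fixed amount at every response distribution, locally uniformly in the parameter. This happens for quasi-Poisson regression of counts with non-integer dispersion, and for the usual generalized estimating equations even when the correlation is correctly specified. We also compute the largest factor, over all designs, by which the quasi-likelihood variance can exceed the minimax variance. It is $(3-2\lambda)^2$ for the variance function $\mu^\lambda$ with $0<\lambda<1$, it is $9$ for least squares with a nonnegative response, and it is $9/8$ for overdispersed counts.

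## 1. Introduction

Efficiency theory for regression rests on two benchmarks. The Gauss–Markov theorem uses only two moments, but it compares only linear estimators. The Fisher information bounds all estimators in the local minimax sense, but it requires a likelihood. In the homoscedastic linear model the normal distribution connects the two, because under it the Gauss–Markov variance is the information bound. Least squares is therefore asymptotically minimax among all estimators.

For generalized linear models (GLMs), the counterpart of least squares is the quasi-likelihood of Wedderburn (1974). Let the response $Y$ take values in a closed set $S\subset\mathbb R^d$, and let $X$ be a $d\times p$ matrix of predictors. The ordinary GLM has $d=1$, while $d>1$ covers cluster data. As in any parametric GLM, the response depends on $X$ through the linear predictor:
$$Y\mid X\sim F_T,\qquad T=X\beta. \tag{1.1}$$
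The family $F=(F_t)$ is unknown, apart from
$$\int y\,F_t(dy)=g(t),\qquad \sigma_F(t):=\operatorname{Cov}(F_t)\le v(t). \tag{1.2}$$
The inverse link $g$ acts coordinatewise, and symmetric matrices are ordered by positive semidefiniteness. We observe independent copies of $(X,Y)$.

When $\sigma_F=v$, the quasi-likelihood estimator has limiting covariance $V^{-1}$, where $V$ is the quasi-Fisher information. This is optimal among linear estimating equations (McCullagh 1983; Godambe and Heyde 1987). It is also the efficiency bound when only the conditional mean is specified (Chamberlain 1987). For particular distributions one can do better by using higher moments (Crowder 1987; Firth 1987; Wefelmeyer 1996) or an estimated conditional density (Delecroix, Härdle and Hristache 2003; Ma and Zhu 2013). Such gains depend on the unknown distribution.

Zhu and Feng (2010) asked for a gain that needs no distributional assumption. They proposed to estimate the known link as a pseudo-nuisance parameter, building on the observation of Pierce (1982) that estimating a known quantity may lower a variance. They also asked which extra estimation gives the smallest possible variance. Their variance formula is not correct (see Section 2), but both questions remain meaningful. Many variance functions in common use belong to no exponential family (Jørgensen 1987), and for these no distribution is available to play the role of the normal.

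This paper answers both questions under (1.1)–(1.2).

1. We determine the asymptotic minimax risk over all measurable families $F$ with bounded fourth moments. A single estimator attains it, without using $v$, $S$ or the loss function.
2. The quasi-likelihood attains this risk exactly when $v$ is the variance function of a natural exponential family on $S$. In every other case, one matrix smaller than $V^{-1}$ bounds the limiting covariance of the new estimator for all $F$.
3. For power variance functions and for overdispersed counts, we find the exact supremum of the guaranteed gain over all designs.

The improvement is in the maximum risk, so it is not super-efficiency of the Hodges type.

The approach has several roots. Wedderburn (1974) showed that the Fisher information of a smooth family is at least the quasi-information, with equality for exponential families; see also Wijsman (1973). Minimizing information over a convex class, and defining it by duality, follow Huber (1964). The efficient score for an index is given by Ma and Zhu (2013), who attain it at a fixed smooth conditional density. Pointwise results of that kind do not determine a minimax risk, and information bounds need not be attainable over large nuisance classes (Ritov and Bickel 1990). Our estimator combines the density weighting of Powell, Stock and Stoker (1989) with a growing set of moment conditions, as in Newey (1988).

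Section 2 motivates the method and Section 3 describes the estimator. Section 4 states the results, and Section 5 discusses their scope. Conditions and proofs are in Section 6, the Appendix.

## 2. Motivation of the methodology

### 2.1 A brief review of the quasi-Fisher information

Fix a parameter value $\beta_0$ and let $T=X\beta_0$. Write $f$ for the density of $T$, and put
$$\mathcal T=\{f>0\},\qquad m(t)=E(X\mid T=t),\qquad R=X-m(T).$$
With $\dot g(t)=\operatorname{diag}\{g'(t_1),\dots,g'(t_d)\}$, define
$$\ell_0(t,y)=\dot g(t)v(t)^{-1}\{y-g(t)\},\qquad i_0=\dot g\,v^{-1}\dot g.$$
The quasi-likelihood estimator is the consistent root of $\sum_iX_i^\top\ell_0(X_i\theta,Y_i)=0$. Its limiting covariance is at most $V^{-1}$, with equality when $\sigma_F=v$, where
$$V=E\{X^\top i_0(T)X\}=E(m^\top i_0m)+E(R^\top i_0R). \tag{2.1}$$
The last term comes from comparing observations that have the same linear predictor. It is this term that can be enlarged.

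### 2.2 Motivation: which extra estimation can help

This subsection is informal. Zhu and Feng (2010) replace $g(X\theta)$ in the estimating equation by a smoother for $E(Y\mid X\theta)$. In the variance of the equation, $X$ is then replaced by $R$, as they observe. But the same happens in its derivative, because $E(Y\mid X\theta)$ changes at the rate $\dot g(T)R$. The expansion of the term $R_3$ in their Lemma 6.5 misses this, as it differentiates the smoother only in its evaluation point. Their equation therefore recovers at most the last term of (2.1). With normal errors, the gain they state would contradict the theorem that super-efficiency is confined to null sets (Bahadur 1964).

The device becomes useful when it is applied to nonlinear transforms of the response. Let $s(t,y)$ be a $d\times p$ matrix function, and write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Under (1.1) we have $E(R\mid T,Y)=0$, so
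$$\langle R,\ s(T,Y)-E\{s(T,Y)\mid T\}\rangle$$
has mean zero for every $s$. Optimizing over $s$ replaces $i_0$ in the last term of (2.1) by the Fisher information of the family $F$. The two agree only for an exponential family. If no exponential family satisfies (1.2) with equality, there should be a gain at every $F$.

### 2.3 The information of a measurable family

Let $\mathcal U$ be a bounded open neighbourhood of $\overline{\mathcal T}$. A *family* is a Markov kernel from $\mathcal U$ to $S$. Let $\mathcal F_\kappa$ consist of the families that satisfy (1.2) and $\int|y|^4F_t(dy)\le\kappa$ for all $t$. Put $\mathcal F=\bigcup_{\kappa<\infty}\mathcal F_\kappa$.

We say that $F$ has the *score* $\ell(t,y)\in\mathbb R^d$ if $i_F(t)=\int\ell\ell^\top dF_t$ is locally integrable on $\mathcal T$ and
$$\iint\nabla_t\varphi\ F_t(dy)\,dt=-\iint\varphi\,\ell\ F_t(dy)\,dt\qquad\text{for all }\varphi\in C^1_c(\mathcal T\times\mathbb R^d). \tag{2.2}$$
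For $h\in\mathbb R^p$ put
$$B_h(t)=f(t)E(Rhh^\top R^\top\mid T=t),\qquad \Delta=E(R^\top R),\qquad \mathcal N=\ker\Delta.$$
The space $\mathcal N$ contains $\beta_0$ and the direction of an intercept, if there is one. Define
$$I_F(h)=E\{(\dot gmh)^\top\sigma_F^{-1}(\dot gmh)\}+\int_{\mathcal T}\operatorname{tr}(B_hi_F)\,dt. \tag{2.3}$$
For singular $\sigma$, the expression $u^\top\sigma^{-1}u$ means $\sup_a(2a^\top u-a^\top\sigma a)$. If $F$ has no score, the last term of (2.3) is $0$ for $h\in\mathcal N$ and $\infty$ otherwise.

Thus $I_F$ is a quadratic form on a subspace, and is infinite outside that subspace. Its inverse $\Sigma_F$ is the symmetric matrix given by
$$c^\top\Sigma_Fc=\sup_h\{2c^\top h-I_F(h)\}. \tag{2.4}$$

## 3. Two-stage estimation procedure

### 3.1 The pseudo-nuisance parameters

Consider the $d\times p$ matrix functions with a single nonzero entry, equal to the sine or cosine of $\nu_1^\top t+\nu_2^\top y$ for rational vectors $\nu_1,\nu_2$. List them as $s_1,s_2,\dots$, so that the frequency of $s_l$ has norm at most $l$. In the same way, list the $\mathbb R^d$-valued trigonometric functions of $t$ alone as $a_1,a_2,\dots$. The pseudo-nuisance parameters are the functions $E\{s_l(T,Y)\mid T\}$.

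We set aside $\lceil n^{3/4}\rceil$ observations for the first stage, where $n$ is the number left for the second. This does not affect first-order asymptotics. Let $K$ be the kernel on $\mathbb R^d$ with Fourier transform $\exp(-|\nu|^{2d+2})$, and put
$$b=n^{-1/(2d+1)},\qquad K_b=b^{-d}K(\cdot/b),\qquad k=\lceil\log n\rceil.$$

### 3.2 Estimation procedure

*Step 1.* Solve $\sum_iX_i^\top\{Y_i-g(X_i\theta)\}=0$ on the first-stage sample, and call the root $\tilde\beta$.

*Step 2.* On the second-stage sample, with $t_i=X_i\theta$ and $l\le k$, compute
$$\hat\zeta_{il}(\theta)=\frac1{n-1}\sum_{j\ne i}K_b(t_i-t_j)\langle X_i-X_j,\ s_l(t_i,Y_i)-s_l(t_j,Y_j)\rangle,$$
$$\hat\eta_{il}(\theta)=a_l(t_i)^\top\{Y_i-g(t_i)\}.$$
Let $U(\theta)\in\mathbb R^{2k}$ be the average of the vectors $(\hat\zeta_i/2,\hat\eta_i)$. Let $\hat\Omega$ be the empirical second moment matrix of the vectors $(\hat\zeta_i,\hat\eta_i)$ at $\theta=\tilde\beta$. Let $\hat D$ have the columns
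$$n^{1/4}\{U(\tilde\beta)-U(\tilde\beta+n^{-1/4}e_j)\},\qquad j=1,\dots,p,$$
where $e_j$ is the $j$th coordinate vector.

*Step 3.* With $\hat A=(\hat\Omega+k^{-1}I)^{-1}$, put
$$\hat\beta=\tilde\beta+(\hat D^\top\hat A\hat D)^{-1}\hat D^\top\hat A\,U(\tilde\beta).$$
If the root or the inverse does not exist, put $\hat\beta=0$.

**Remark 3.1.** For $l\le k$, the $l$th component of $U$ equals
$$n^{-1}\sum_i\hat f(t_i)\langle X_i,\ s_l(t_i,Y_i)-\hat E(s_l\mid t_i)\rangle,$$
with leave-one-out kernel estimates $\hat f$ and $\hat E$. This is a density-weighted form of Zhu and Feng's equation, with $Y$ replaced by $s_l$.

## 4. Main results

Conditions C1–C4 of the Appendix are assumed throughout. They place no smoothness requirement on $F$.

**Theorem 4.1.** *For every $F\in\mathcal F$, under $(\beta_0,F)$,*
$$\sqrt n(\hat\beta-\beta_0)\Longrightarrow N(0,\Sigma_F),\qquad\text{and}\qquad \Sigma_F\le V^{-1}.$$

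Let $L\ge0$ be a bounded continuous loss with convex symmetric sublevel sets, and write $\Phi(\Sigma)=\int L\,dN(0,\Sigma)$. Take $r_n\to0$ with $\sqrt n\,r_n\to\infty$. The maximum risk of an estimator $\check\beta$ is
$$\mathcal R_n(\check\beta)=\sup_{|\beta-\beta_0|\le r_n}\ \sup_{F\in\mathcal F_\kappa}E_{\beta,F}\,L\{\sqrt n(\check\beta-\beta)\}.$$

**Theorem 4.2.** *For every sufficiently large finite $\kappa$,*
$$\lim_n\ \inf_{\check\beta}\mathcal R_n(\check\beta)=\lim_n\mathcal R_n(\hat\beta)=\sup_{F\in\mathcal F_\kappa}\Phi(\Sigma_F).$$
*The infimum is over all estimators, including those that use the distribution of $X$.*

Call the model *exponential* if there is a measure $\Lambda$ on $S$ with the following property. For each $t\in\mathcal T$, there is an interior point $\vartheta(t)$ of its natural parameter space such that the law proportional to $e^{\vartheta(t)^\top y}\Lambda(dy)$ has mean $g(t)$ and covariance $v(t)$.

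**Theorem 4.3.**

*(i) If the model is exponential, then for all large $\kappa$ the minimax risk in Theorem 4.2 is $\Phi(V^{-1})$.*

*(ii) If it is not exponential, there is $\delta_0>0$ such that*
$$\Sigma_F\le(V+\delta_0\Delta)^{-1}\qquad\text{for every }F\in\mathcal F. \tag{4.1}$$

*In particular, suppose that some member of $\mathcal F$ has $\sigma_F=v$, that $\kappa$ is large, and that $L(u)=\min(|u|^2,M)$ with $M>0$. Then the quasi-likelihood estimator is asymptotically minimax if and only if the model is exponential.*

**Remark 4.1.** The bound (4.1) is strictly smaller than the quasi-Fisher bound for every contrast $c^\top\beta$ with $c\notin V\mathcal N$. Typically $\mathcal N$ has dimension one or two. The constant $\delta_0$ does not depend on $\kappa$.

The gain is not caused by the inequality in (1.2), since it holds in particular whenever $\sigma_F=v$. Conversely, an exponential family that matches $g$ and $v$ on $\mathcal U$ is a parametric submodel with $\sigma_F=v$ and information $V$. So imposing equality in (1.2) does not help in that case.

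The next proposition applies the criterion to standard models. We write $\mu=g(t)$, and $\phi>0$ is a dispersion constant.

**Proposition 4.1.** *For $d=1$ the following hold.*

| | Response set $S$ | Variance $v$ | Exponential exactly when |
|---|---|---|---|
| (a) | any closed set | $\phi$ | $S=\mathbb R$ |
| (b) | $\{0,1,2,\dots\}$ | $\phi\mu$ | $\phi$ is an integer |
| (c) | $[0,1]$ | $\phi\mu(1-\mu)$ | $1/\phi$ is an integer |
| (d) | $[0,1]$ | $\phi\mu^2(1-\mu)^2$ | never |
| (e) | $\mathbb R$ | $\phi\mu^\lambda$, $\mu>0$ | $\lambda\notin(0,1)$ |

*(f) Let $d\ge2$ and $v_{ij}=\varrho_{ij}\,\varsigma(\mu_i)\varsigma(\mu_j)$. If $\varrho$ is a constant non-diagonal correlation matrix and $\varsigma$ is constant on no interval, then the model is not exponential.*

Case (d) is the variance function of Wedderburn's leaf blotch example. Case (f) is the covariance model of Liang and Zeger (1986). Its quasi-score is known not to be a gradient (McCullagh and Nelder 1989, Chapter 9; Li and McCullagh 1994). By Theorem 4.3, this defect costs efficiency at every distribution in the model.

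We now measure the gain. For $d=1$ define
$$\rho^*=\sup\ \frac{c^\top V^{-1}c}{\sup_{F\in\mathcal F}c^\top\Sigma_Fc}.$$
The outer supremum is over all $p$, all $c\ne0$, and all designs and $\beta_0$ that satisfy C1–C4 with $g(\overline{\mathcal U})\subset(0,\infty)$. By Theorem 4.2, the denominator is the minimax variance for $c^\top\beta$ as $\kappa\to\infty$.

**Theorem 4.4.** *Let $d=1$, and let $g$ be a $C^3$ function whose range contains $(0,\infty)$.*

*(i) Let $v=\phi\mu^\lambda$. Suppose that $0<\lambda<1$ and $S\supset[0,\infty)$, or that $\lambda\le0$ and $S=[0,\infty)$. Then*
$$\rho^*=(3-2\lambda)^2.$$

*(ii) Let $S=\{0,1,2,\dots\}$ and $v=\phi\mu$, with $\phi\ge1$ and $j=\lfloor\phi\rfloor$. Then*
$$\rho^*=1+\frac{(\phi-j)(j+1-\phi)}{j(j+1)}.$$

**Remark 4.2.** Take $g(t)=t$ and $\lambda=0$. In homoscedastic linear regression with a nonnegative response, the Gauss–Markov variance can be almost nine times the minimax variance, and never more. By (ii), the minimax efficiency of quasi-Poisson regression is always at least $8/9$, and this is sharp at $\phi=3/2$.

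**Remark 4.3.** The extremal family in (i) is a Poisson sum of gamma variables with shape $(2-\lambda)/(1-\lambda)$. For $1<\lambda<2$, the exponential family with variance $\phi\mu^\lambda$ is a Poisson sum of gamma variables with shape $(2-\lambda)/(\lambda-1)$. So the same form persists in the range where exponential families cease to exist.

## 5. Further discussions

1. The gain comes from (1.1), which concerns the whole conditional distribution. If only the mean depends on $X\beta$, then $\hat\beta$ need not be consistent, whereas the quasi-likelihood estimator is.

2. Smoothness of the design takes the place of smoothness of $F$. Some such condition is needed. If distinct points of a finite design have distinct linear predictors, then $R=0$ and (1.1) adds nothing to (1.2).

3. The designs that approach $\rho^*$ spread the means over many orders of magnitude. For ordinary designs the guaranteed gain may be small, although the gain at a given $F$ may be large. The constant $\delta_0$ is obtained by compactness. We have not found the sharp constants in cases (c), (d) and (f).

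4. The choices of $k$, $b$ and the trigonometric system were made for the proofs. We make no claim about finite samples.

## 6. Appendix

### 6.1 Conditions

**C1.** $X$ is bounded and $E(X^\top X)$ is nonsingular. Write $X=(Z,W)$, where $Z$ is the first column. The first coordinate of $\beta_0$ is nonzero. Given $W=w$, $Z$ has a density $q(z\mid w)$ whose $z$-derivatives of orders $0,\dots,d+1$ are continuous on $\mathbb R^d$ and bounded uniformly in $w$.

**C2.** $\mathcal T$ is connected, $\mathcal N\ne\mathbb R^p$, and $B_h(t)$ is positive definite for all $h\notin\mathcal N$ and $t\in\mathcal T$.

**C3.** $g\in C^2(\mathbb R)$ and $g'>0$. The function $v$ is $C^2$ and positive definite near $\overline{\mathcal U}$.

**C4.** For each $t\in\overline{\mathcal U}$, some finitely supported law on $S$ has mean $g(t)$ and a covariance $\sigma$ such that $\sigma$ and $v(t)-\sigma$ are positive definite.

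**Remark 6.1.** The last two parts of C2 hold if, apart from an intercept, $X$ has at least two columns and these have a smooth joint density. Condition C4 says that $v$ exceeds the smallest variance that $S$ allows.

### 6.2 Proofs

The letter $C$ denotes constants. Let $\theta=(\theta_1,\theta_{-1})$ be near $\beta_0$. With $z=(t-w\theta_{-1})/\theta_1$, put $x_\theta(t,w)=(z,w)$ and $q_\theta(t\mid w)=|\theta_1|^{-d}q(z\mid w)$. Writing $f_\theta$ for the density of $X\theta$, we always use the version
$$f_\theta(t)E\{\varphi(X)\mid X\theta=t\}=E\{\varphi(x_\theta(t,W))\,q_\theta(t\mid W)\}. \tag{A.1}$$
For polynomial $\varphi$, this has bounded derivatives up to order $d+1$ in $(\theta,t)$. In particular this holds for $f_\theta$ and for $M_\theta(t)=f_\theta(t)E(X\mid X\theta=t)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi_\delta=\chi(f/\delta)$. As $f\ge0$ has bounded second derivatives, $|\nabla f|^2\le Cf$. Hence
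$$\int f|\nabla\chi_\delta|^2\le C\operatorname{Leb}\{0<f\le2\delta\}\to0\qquad(\delta\to0). \tag{A.2}$$

By truncation in $y$, identity (2.2) extends to $C^1$ functions with compact $t$-support in $\mathcal T$ and $|\varphi|+|\nabla_t\varphi|\le C(1+|y|)$. It also extends to products of a test function of $t$ and a bounded Borel function of $y$. Consequently, if $F$ satisfies (1.2) and has a score, then for almost every $t\in\mathcal T$,
$$\int\ell\,dF_t=0,\qquad\int(y-g)\ell^\top dF_t=\dot g,\qquad\int(\ell-\ell_0)(\ell-\ell_0)^\top dF_t\le i_F-i_0. \tag{A.3}$$
The third relation follows by expanding the product and using $\sigma_F\le v$. From (2.1) and (2.3),
$$I_F(h)-h^\top Vh\ge\int\operatorname{tr}\{B_h(i_F-i_0)\}\,dt\ge0. \tag{A.4}$$
The inequality $I_F(h)\ge h^\top Vh$ clearly holds also when $F$ has no score.

Write $F_n\to F$ if the measures $F_{n,t}(dy)\,dt$ converge weakly on $\mathcal U\times S$.

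**Lemma 6.1.** *(i) There is a family $F^\circ$ on a finite set $S_0\subset S$, with positive $C^2$ probabilities near $\overline{\mathcal U}$ and mean $g$, such that $\sigma_{F^\circ}$ and $v-\sigma_{F^\circ}$ are uniformly positive definite.*

*(ii) Every sequence in $\mathcal F$ has a subsequence converging to a family that satisfies (1.2). If the sequence lies in $\mathcal F_\kappa$, with $\kappa$ large, then so does the limit.*

*Proof.* Consider a boundedly supported law with mean $\mu_0$ and nonsingular covariance $\sigma_0$. Multiplying it by
$$1+(\mu-\mu_0)^\top\sigma_0^{-1}(y-\mu_0) \tag{A.5}$$
gives a law with mean $\mu$, for all $\mu$ near $\mu_0$. Apply this to the laws in C4, and combine finitely many of the resulting local families by a smooth partition of unity. Then mix in a small multiple of the uniform law on the union $S_0$ of their supports, and restore the mean by (A.5). This proves (i).

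For (ii), the bound on second moments gives tightness and uniform integrability of $|y|$. So a limit has Lebesgue $t$-marginal and conditional mean $g$. The bounds on second and fourth moments pass to the limit for almost every $t$, by Fatou's lemma. On the remaining null set use $F^\circ$. ∎

From now on $\kappa\ge1+\sup_t\int|y|^4dF^\circ_t$. For bounded $C^1$ functions $s$ and $a$ with bounded derivatives, put
$$\Psi_\theta(x,y)=\langle f_\theta(x\theta)x-M_\theta(x\theta),\ s(x\theta,y)\rangle+a(x\theta)^\top\{y-g(x\theta)\}. \tag{A.6}$$
At the true parameter the two terms have mean zero and are uncorrelated, because $E(R\mid T,Y)=0$. Let $D=-E(\partial\Psi_\theta/\partial\theta^\top)$, evaluated at the true parameter.

**Lemma 6.2.** *Let $F\in\mathcal F$. Under $(\beta_0,F)$, with $\Psi=\Psi_{\beta_0}$, the following hold.*

*(i) $\sup(2Dh-E\Psi^2)\ge I_F(h)$, where $s$ and $a$ range over the linear spans of $(s_l)$ and $(a_l)$.*

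*(ii) If $I_F(h)<\infty$, there is a random variable $\ell_h^*$ with $E(\ell_h^*\mid X)=0$ and $E\ell_h^{*2}=I_F(h)$, such that $Dh=E(\Psi\ell^*_h)$ for all $s$ and $a$.*

*Proof.* The two terms of (A.6) can be treated separately. For $s=0$ we have $Dh=E(a^\top\dot gmh)$ and $E\Psi^2=E(a^\top\sigma_Fa)$. The span of $(a_l)$ is dense in $L^2(f)$, so the supremum is the first term of (2.3).

Now let $a=0$. For fixed $y$ and smooth $\varphi$, the identity $E\{\Psi_\theta(X,y)\varphi(X\theta)\}=0$ holds for all $\theta$ near $\beta_0$. Differentiate it in the direction $h$ and integrate by parts in $t$. This gives
$$f(t)E\{\partial_h\Psi_\theta(X,y)\mid T=t\}=\operatorname{div}_t\Gamma(t,y)$$
at $\theta=\beta_0$, where
$$\Gamma(t,y)=f(t)E\{\Psi(X,y)Xh\mid T=t\}=f(t)^2E\{\langle R,s(t,y)\rangle Rh\mid T=t\}.$$
By (A.1), $\Gamma$ is $C^1$ and the identity holds for every $(t,y)$. Hence
$$Dh=-\iint\operatorname{div}_t\Gamma\ F_t(dy)\,dt. \tag{A.7}$$

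Every $s\in C_c^1$ is a bounded pointwise limit, together with its first derivatives, of elements of the span of $(s_l)$. To see this, periodize with period $2\pi j$ for large integers $j$ and take Fejér means. So in (i) we may use $s=uh^\top/f$, for any $\mathbb R^d$-valued $u\in C_c^1(\mathcal T\times\mathbb R^d)$. Then $\Gamma=B_hu$, and
$$2Dh-E\Psi^2=\iint\{-2\operatorname{div}_t(B_hu)-u^\top B_hu\}\,F_t(dy)\,dt.$$
There is nothing to prove if $h\in\mathcal N$ or if the supremum over $u$ is infinite. Otherwise the Riesz theorem gives a function $\ell$ with
$$-\iint\operatorname{div}_t(B_hu)\,dF_t\,dt=\iint u^\top B_h\ell\,dF_t\,dt\qquad\text{for all }u,$$
and the supremum equals $\iint\ell^\top B_h\ell\,dF_t\,dt$. By C2 we may take $u=\varphi B_h^{-1}e_j$, which shows that $\ell$ is a score. This proves (i).

For (ii), put
$$\ell_h^*=\ell^\top Rh+(Y-g)^\top\sigma_F^{+}\dot gmh.$$
Here $\sigma_F^+$ is the Moore–Penrose inverse, and the first term is omitted if $h\in\mathcal N$. The two moment claims follow from (A.3) and $E(R\mid T,Y)=0$. So does the case $s=0$, because $\dot gmh$ lies in the range of $\sigma_F$ almost surely.

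Let $a=0$. If $h\in\mathcal N$, then $Dh$ and $E(\Psi\ell_h^*)$ both vanish. If not, apply (2.2) to the components of $\chi_\delta\Gamma$. Since $|\Gamma|\le Cf^2$, we have $|\Gamma^\top\nabla\chi_\delta|\le C\delta$, and $\operatorname{div}_t\Gamma=0$ outside $\mathcal T$. Letting $\delta\to0$ and using (A.7) gives $Dh=E(\Psi\,\ell^\top Rh)=E(\Psi\ell_h^*)$. ∎

In the next two lemmas the truth is $(\beta,F)$ with $\beta$ near $\beta_0$, and $T,f,m,R$ refer to $\beta$. Now let $\Psi_\theta$ be the $2k$-vector of the functions (A.6) for the pairs $(s_l,0)$ and $(0,a_l)$, $l\le k$. Let $D$ be the corresponding $2k\times p$ matrix. With $\bar s_l(t)=\int s_l(t,y)F_t(dy)$, define
$$\psi_l=\Psi_{\beta,l}-\langle R,\ K_b*(f\bar s_l)(T)\rangle\quad(l\le k),\qquad\psi_l=\Psi_{\beta,l}\quad(l>k).$$
Then $E\psi=0$. Let $\Omega=E\psi\psi^\top$, and let $\bar\psi$ be the second-stage sample mean of $\psi$.

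**Lemma 6.3.** *There is $c_0>0$ such that, uniformly in $\beta$ near $\beta_0$ and $F\in\mathcal F_\kappa$,*
$$\tilde\beta-\beta=O_p(n^{-3/8}),\qquad\hat D-D=O_p(n^{-1/5}),\qquad\hat\Omega-\Omega=O_p(n^{-c_0}),$$
$$U(\tilde\beta)=\bar\psi-D(\tilde\beta-\beta)+O_p(n^{-1/2-c_0}).$$

*Proof.* The averaged first-stage equation is the gradient of a concave function. With probability tending to one, its Hessian is uniformly negative definite near $\beta_0$. Its gradient at $\beta$ is $O_p(n^{-3/8})$. This gives the first claim.

We now condition on $\tilde\beta$ and bound one component at a time. The constants below grow at most polynomially in $k$. These factors, and those due to the dimension $2k$, are absorbed in the stated exponents.

Fix $l\le k$, and write $s=s_l$. Let $H_\theta(i,j)$ be the summand in $\hat\zeta_{il}(\theta)$. It is symmetric, $EH_\theta^2\le Cb^{-d}$, and $U_l$ is half of its U-statistic. Its projection on one observation is, with $t=x\theta$,
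$$H^1_\theta(x,y)=\langle x\,K_b*f_\theta(t)-K_b*M_\theta(t),\ s(t,y)\rangle-E\{K_b(t-X\theta)\langle x-X,\ s(X\theta,Y)\rangle\}.$$
The kernel $K$ is a Schwartz function with integral one whose moments of orders $1,\dots,d$ vanish. So the first term is $\Psi_{\theta,l}+O(b^{d+1})$. By symmetry,
$$\tfrac12EH_\theta=E\Psi_{\theta,l}+O(b^{d+1}).$$
Since $f_\theta$ is bounded, differentiation under the expectation gives $|H^1_\theta-H^1_\beta|\le C|\theta-\beta|/b$.

At $\theta=\beta$, the expectation in $H^1_\beta$ equals
$$\langle x-m(t),\ K_b*(f\bar s)(t)\rangle+\int K_b(t-u)\langle f(u)m(t)-M_\beta(u),\ \bar s(u)\rangle\,du.$$
The function $u\mapsto f(u)m(t)-M_\beta(u)$ is Lipschitz and vanishes at $t$. So the last integral is $O(b)$, with no smoothness of $\bar s$ required. Therefore, almost surely,
$$|H^1_\theta-\psi_l|\le C(b+|\theta-\beta|/b). \tag{A.8}$$
At $\theta=\tilde\beta$ this is of the order of a negative power of $n$, because $b\ge n^{-1/3}$.

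The degenerate part in the Hoeffding decomposition has standard deviation $O(n^{-1}b^{-d/2})$. Also $b^{d+1}=n^{-1/2-1/(4d+2)}$. Hence $U_l(\theta)=E\Psi_{\theta,l}+O_p(n^{-1/2})$ at each of the $p+1$ points used in Step 2. At $\theta=\tilde\beta$, (A.8) gives the sharper form
$$U_l(\theta)=E\Psi_{\theta,l}+\bar\psi_l+O_p(n^{-1/2-c_0}).$$
For $l>k$ the same two statements hold, because $U_l$ is a sample mean and $|\Psi_{\theta,l}-\Psi_{\beta,l}|\le C|\theta-\beta|(1+|Y|)$.

Taylor's theorem gives $E\Psi_\theta=-D(\theta-\beta)+O(|\theta-\beta|^2)$. The claims for $U$ and $\hat D$ follow.

Finally, $E|\hat\zeta_{il}(\theta)-H^1_\theta(X_i,Y_i)|^2\le C/(nb^d)$. Together with (A.8) and the bounded fourth moments of the components of $\psi$, this gives the claim for $\hat\Omega$. ∎

Put
$$A=(\Omega+k^{-1}I)^{-1},\qquad J=D^\top AD,\qquad P=J^{-1}D^\top A,\qquad\Sigma_n=P\Omega P^\top.$$
Whenever $J$ is invertible, $PD=I$ and $\Sigma_n\le J^{-1}$.

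**Lemma 6.4.** *Let the truth be $(\beta_n,F_n)$, where $\beta_n\to\beta_0$ and $F_n\to F$ in $\mathcal F_\kappa$. Then $\Sigma_n$ is bounded, and each of its limit points is at most $\Sigma_F$. Along any subsequence with $\Sigma_n\to\Sigma^*$, we have $\sqrt n(\hat\beta-\beta_n)\Rightarrow N(0,\Sigma^*)$.*

*Proof.* Fix $s$ and $a$ in the linear spans. For large $n$ let $\alpha\in\mathbb R^{2k}$ be their coefficient vector. We first show that
$$\alpha^\top\Omega\alpha\le E(\alpha^\top\Psi_{\beta_n})^2+o(1). \tag{A.9}$$
Treat matrices as vectors. Put $Q(t)=f(t)\operatorname{Cov}(X\mid T=t)$ and $u=f\bar s$, both extended by zero. Conditioning on $X$ shows that
$$\alpha^\top\Omega\alpha-E(\alpha^\top\Psi_{\beta_n})^2=\|Q^{1/2}(u-K_b*u)\|_2^2-\|Q^{1/2}u\|_2^2,$$
with norms in $L^2(\mathbb R^d)$.

By (A.1) and the boundedness of $m$, the function $Q$ is Lipschitz, uniformly in $n$. So $Q^{1/2}$ is Hölder continuous of order $1/2$, and
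$$\|Q^{1/2}(K_b*u)-K_b*(Q^{1/2}u)\|_2\le Cb^{1/2}\|u\|_2.$$
The Fourier transform of $K_b$ takes values in $[0,1]$, so $u\mapsto u-K_b*u$ is a contraction of $L^2$. This proves (A.9), however rapidly $F_n$ oscillates.

By (A.1), both $\alpha^\top D$ and $E(\alpha^\top\Psi_{\beta_n})^2$ are integrals against $F_{n,t}(dy)\,dt$. The integrands are jointly continuous in $(\beta_n,t,y)$ and are $O(1+|y|^2)$. Since fourth moments are bounded, both quantities converge to their values under $(\beta_0,F)$.

For any $h_n\to h$,
$$h_n^\top Jh_n\ge2\alpha^\top Dh_n-\alpha^\top\Omega\alpha-|\alpha|^2/k.$$
Take the limit inferior, and then the supremum over $s$ and $a$. Lemma 6.2(i) gives
$$\liminf_n h_n^\top Jh_n\ge I_F(h)\ge h^\top Vh. \tag{A.10}$$
Since $V$ is positive definite, $J^{-1}$ exists and is bounded for large $n$. Apply (A.10) along convergent subsequences of $h_n=J^{-1}c$. Since $c^\top J^{-1}c=2c^\top h_n-h_n^\top Jh_n$, we get
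$$\limsup_n c^\top\Sigma_nc\le\limsup_n c^\top J^{-1}c\le c^\top\Sigma_Fc.$$

The norms of $A$, $D$, $\Omega$ and $P$ are at most polynomial in $k$. By Lemma 6.3, the matrix $\hat P=(\hat D^\top\hat A\hat D)^{-1}\hat D^\top\hat A$ therefore differs from $P$ by a negative power of $n$, in probability. Since $\hat P\hat D=I$,
$$\hat\beta-\beta_n=\hat P\bar\psi+\hat P(\hat D-D)(\tilde\beta-\beta_n)+o_p(n^{-1/2})=P\bar\psi+o_p(n^{-1/2}).$$
The fourth moment of $P\psi$ is at most polynomial in $\log n$, so Lyapunov's theorem applies. ∎

**Lemma 6.5.** *Let $F\in\mathcal F_\kappa$. There are parametric submodels $h\mapsto(\beta_0+h,F^h)$ with $F^h\in\mathcal F_\kappa$, indexed by small $\delta$ and $\epsilon$, with the following properties. Each is differentiable in quadratic mean at $h=0$, with information $I_{\delta,\epsilon}\ge V$. For every $h$,*
$$\limsup_{\delta\to0}\ \limsup_{\epsilon\to0}\ h^\top I_{\delta,\epsilon}h\le I_F(h).$$

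*Proof. Step 1: smoothing.* Let $\rho$ be an even probability density that is the fourth power of a function in $C_c^\infty(\mathbb R^d)$. Put $\rho_\epsilon=\epsilon^{-d}\rho(\cdot/\epsilon)$. Draw $u$ from $\rho_\epsilon(t-\cdot)$ and then $y$ from $F_u$. If $|y|>1/\epsilon$, replace $y$ by a fixed point of $S$. Call the resulting law $F_t^{(\epsilon)}$, and put
$$\eta=(\pi/2-\delta)\chi_\delta,\qquad\omega=\sin^2\eta,\qquad G_t=\omega(t)F_t^{(\epsilon)}+\{1-\omega(t)\}F_t^\circ.$$

Let $\bar g$ and $\bar\sigma$ be the mean and covariance of $G$. The truncation changes first moments by $O(\epsilon^3)$ and second moments by $O(\epsilon^2)$. So for fixed $\delta$, uniformly in $t$,
$$\bar g-g=O(\epsilon^2),\qquad\nabla(\bar g-g)=O(\epsilon),\qquad\nabla\bar\sigma=O(1/\epsilon),$$
$$\bar\sigma=\omega\,(\sigma_F*\rho_\epsilon)+(1-\omega)\sigma_{F^\circ}+O(\epsilon^2). \tag{A.11}$$
Because $1-\omega\ge\sin^2\delta$, there is $c_\delta>0$ such that, for small $\epsilon$,
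$$c_\delta I\le\bar\sigma\le v-c_\delta I,\qquad\int|y|^4dG_t\le\kappa-c_\delta.$$

Disintegrate the truncated measure $F_u(dy)\,du$ with respect to $y$. This shows that $F^{(\epsilon)}_t$ has a density
$$p_1(t,y)=\int\rho_\epsilon(t-u)\,\Pi_y(du)$$
with respect to a finite measure, where the $\Pi_y$ are probability measures. By Jensen's inequality, $|\nabla_tp_1|\le C_\epsilon p_1^{3/4}$. So $\sqrt{p_1}$ is $C^1$ in $t$ with bounded gradient.

The root density of $G_t$ has the same property. Off $S_0$ it equals $\sqrt{p_1}\sin\eta$, and on $S_0$ the probabilities are bounded below. Let $\ell_G$ be the score of $G$.

If $F$ has a score, then the score of $F^{(\epsilon)}$ is a conditional expectation of $\ell(u,y)$, by (2.2). Revealing the mixture component can only increase information. Hence
$$i_G\le\omega\,(i_F*\rho_\epsilon)+(1-\omega)\,i_{F^\circ}+4\nabla\eta\nabla\eta^\top. \tag{A.12}$$

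*Step 2: the submodel.* Put $\tilde m=\chi_{\delta/2}\,m$. With $u=t-\tilde m(t)h$, define
$$F^h_t(dy)=\big[1+\{g(t)-\bar g(u)\}^\top\bar\sigma(u)^{-1}\{y-\bar g(u)\}\big]\,G_u(dy).$$
This has mean $g(t)$. For all sufficiently small $h$, the bracket is $1+O(\epsilon)$ on the support of $G_u$. So $F^h\in\mathcal F_\kappa$ when $\epsilon$ is small.

In the submodel, $Y\mid X\sim F^h_{T+Xh}$ with $T=X\beta_0$. The root density is $C^1$ in $h$ with bounded gradient, which gives differentiability in quadratic mean. The conditional mean is $g(T+Xh)$ and the conditional covariance is at most $v$. So the Cramér–Rao inequality gives $I_{\delta,\epsilon}\ge V$.

*Step 3: the information.* By (A.11), the score in the direction $h$ is
$$\ell_G^\top(X-\tilde m)h+(Y-\bar g)^\top\bar\sigma^{-1}\dot g\tilde mh+O(\epsilon)(1+|Y|).$$
Up to a factor $1+O(\epsilon)$, its second moment may be computed under $G$. We have $\tilde m=m$ except on $\{f<\delta\}$, where $G=F^\circ$. So replacing $\tilde m$ by $m$ costs at most $C\Pr\{f(T)<\delta\}^{1/2}$ in $L^2$, with $C$ independent of $\delta$ and $\epsilon$.

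After this replacement the two main terms are orthogonal, and their second moments add up to
$$\int\operatorname{tr}(B_hi_G)\,dt+E\{(\dot gmh)^\top\bar\sigma^{-1}(\dot gmh)\}.$$
We may assume $I_F(h)<\infty$. Then either $B_h=0$, or $F$ has a score and (A.12) applies. In the latter case $i_F*\rho_\epsilon\to i_F$ in $L^1$ on the support of $\omega$. For the second term use (A.11), bounded convergence, and the convexity of $\sigma\mapsto u^\top\sigma^{-1}u$. As $\epsilon\to0$, the limit superior of the sum is at most
$$I_F(h)+CE\{1-\omega(T)\}+C\int f|\nabla\eta|^2.$$
The last two terms vanish as $\delta\to0$, by dominated convergence and (A.2). ∎

*Proof of Theorem 4.1.* Apply Lemma 6.4 to the constant sequence $(\beta_0,F)$. Let $I_F(h)<\infty$. Since $\psi-\Psi_{\beta_0}$ is a function of $X$, Lemma 6.2(ii) gives $Dh=E(\psi\ell_h^*)$. Hence $c^\top h=E(c^\top P\psi\,\ell_h^*)$, and so
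$$c^\top\Sigma_nc\ge2c^\top h-I_F(h).$$
Thus $\Sigma_n\ge\Sigma_F$, and Lemma 6.4 gives $\Sigma_n\to\Sigma_F$. The inequality $\Sigma_F\le V^{-1}$ follows from $I_F(h)\ge h^\top Vh$. ∎

*Proof of Theorem 4.2.* The function $\Phi$ is continuous, and it is nondecreasing by Anderson's lemma. Choose $(\beta_n,F_n)$ that attain $\mathcal R_n(\hat\beta)$ to within $1/n$. By Lemmas 6.1 and 6.4, every subsequence has a further subsequence along which the risk tends to some $\Phi(\Sigma^*)$, where $\Sigma^*\le\Sigma_F$ and $F\in\mathcal F_\kappa$. Therefore
$$\limsup_n\mathcal R_n(\hat\beta)\le\sup_{F\in\mathcal F_\kappa}\Phi(\Sigma_F).$$

For the converse we use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11). It applies to a model that is differentiable in quadratic mean with nonsingular information $I$. It implies that, for any estimator, the limit inferior of the maximum risk over $|h|\le r_n$ is at least $\Phi(I^{-1})$.

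Fix $F\in\mathcal F_\kappa$, and apply this to the submodels of Lemma 6.5. The matrices $I_{\delta,\epsilon}^{-1}$ are bounded. Let $\Sigma^*$ be an iterated limit point, first as $\epsilon\to0$ and then as $\delta\to0$. Since
$$c^\top I_{\delta,\epsilon}^{-1}c\ge2c^\top h-h^\top I_{\delta,\epsilon}h\qquad\text{for all }c,h,$$
Lemma 6.5 gives $\Sigma^*\ge\Sigma_F$. Hence $\liminf_n\inf_{\check\beta}\mathcal R_n(\check\beta)\ge\Phi(\Sigma_F)$. ∎

*Proof of Theorem 4.3.* (i) Let $F$ be the exponential family on $\mathcal T$, and $F^\circ$ elsewhere. Differentiating its mean gives $\partial\vartheta/\partial t^\top=v^{-1}\dot g$, so its score is $\ell_0$. Its third and fourth cumulants are the first two $\vartheta$-derivatives of $v$, which are bounded by C3. So $F\in\mathcal F_\kappa$ for large $\kappa$, and $\Sigma_F=V^{-1}$. Now apply Theorems 4.1 and 4.2.

(ii) Suppose that no $\delta_0>0$ satisfies
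$$I_F(h)\ge h^\top(V+\delta_0\Delta)h\qquad\text{for all }h\text{ and all }F\in\mathcal F.$$
We show that the model is exponential.

By (A.4) there are families $F_j\in\mathcal F$ with scores $\ell_j$, and vectors $h_j\notin\mathcal N$, such that
$$\int\operatorname{tr}\{B_{h_j}(i_{F_j}-i_0)\}\,dt\le j^{-1}h_j^\top\Delta h_j.$$
Both sides are quadratic in $h_j$ and depend on it only modulo $\mathcal N$. So we may take $h_j$ to be unit vectors in $\mathcal N^\perp$. By C2 and continuity, the $B_{h_j}$ are then uniformly positive definite on each compact set $\mathcal K\subset\mathcal T$. By (A.3),
$$\int_{\mathcal K}\int|\ell_j-\ell_0|^2\,dF_{j,t}\,dt\to0.$$
Pass to a subsequence with $F_j\to F$, and take limits in (2.2). This shows that $F$ has the score $\ell_0$. The second identity in (A.3) now reads $\sigma_Fv^{-1}\dot g=\dot g$. So $\sigma_F=v$ almost everywhere on $\mathcal T$.

Applying (2.2) twice to a smooth test function gives
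$$\iint\partial_i\partial_j\varphi\ dF_t\,dt=\iint\varphi\,(\ell_{0i}\ell_{0j}+\partial_j\ell_{0i})\,dF_t\,dt,$$
where the derivatives are in $t$. Hence $\partial_j\ell_{0i}-\partial_i\ell_{0j}$ vanishes almost everywhere for $F_t(dy)\,dt$. This function is affine in $y$ and continuous in $t$, and $\sigma_F$ is nonsingular. So it vanishes identically.

On any ball in $\mathcal T$ we can therefore write $\ell_0=\nabla_t\{\vartheta(t)^\top y-\vartheta_0(t)\}$. By (2.2), the measure
$$e^{-\vartheta(t)^\top y+\vartheta_0(t)}F_t(dy)\,dt$$
has zero distributional gradient in $t$. It thus equals $\Lambda(dy)\,dt$ for a measure $\Lambda$ on $S$. So for almost every $t$ in the ball, $F_t$ is the exponential tilt of $\Lambda$ by $\vartheta(t)$.

The Jacobian $v^{-1}\dot g$ of $\vartheta$ is invertible, so $\vartheta$ maps the ball onto an open set. The natural parameter space of $\Lambda$ is convex and contains a dense subset of this open set, so it contains the whole set. By continuity, the tilt has mean $g(t)$ and covariance $v(t)$ for every $t$ in the ball.

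The families obtained on overlapping balls share a member, so they generate the same natural exponential family. Since $\mathcal T$ is connected, the model is exponential. This proves (ii).

For the last assertion, the usual expansion of the quasi-likelihood estimator is uniform over $\mathcal F_\kappa$ and over $\beta$ near $\beta_0$, because $X$ and the fourth moments are bounded. Its maximum risk therefore tends to $\Phi(V^{-1})$. As $\Delta\ne0$, the stated loss satisfies $\Phi\{(V+\delta_0\Delta)^{-1}\}<\Phi(V^{-1})$. ∎

*Proof of Proposition 4.1.* Regard $v$ as a function of the mean. In a natural exponential family on $\mathbb R$, the mean satisfies $d\mu/d\vartheta=v(\mu)$. So $v$ on any interval determines the family. In (a) the family is normal, and in (b) it is $\phi$ times a Poisson variable. Their supports give the two claims. Part (e) is the classification of power variance functions in Jørgensen (1987).

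In (c) and (d) the support is bounded. The moment generating function is then entire of exponential type, and it is not a pure exponential. By Hadamard's theorem it has a complex zero $z_0$, of some multiplicity $j$. Its logarithmic derivative satisfies $\mu'=v(\mu)$ throughout the plane, and $\mu(z)\sim j/(z-z_0)$ near $z_0$.

In (d) the two sides of this equation have poles of orders two and four, which is impossible. In (c), comparing the leading terms gives $j=1/\phi$. Conversely, if $1/\phi$ is an integer, then $\phi$ times a binomial variable with $1/\phi$ trials has the required variance.

In (f), an exponential family would satisfy
$$\frac{\partial\vartheta_i}{\partial\mu_j}=\frac{(\varrho^{-1})_{ij}}{\varsigma(\mu_i)\varsigma(\mu_j)}.$$
For $i\ne j$, equality of the mixed derivatives of $\vartheta_i$ in $\mu_i$ and $\mu_j$ gives $(\varrho^{-1})_{ij}\,\varsigma'(\mu_i)=0$ on an open set. This contradicts the assumptions. ∎

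*Proof of Theorem 4.4.* Put $\tau=\log\mu$, and compute all informations with respect to $\tau$. This does not change the ratio $i_F/i_0$. Put $\gamma=2-\lambda$, taking $\lambda=1$ in (ii). Then $i_0=e^{\gamma\tau}/\phi$. Let $\rho_0$ denote the value claimed for $\rho^*$.

*Upper bounds.* It suffices to find $F\in\mathcal F$ with $\sigma_F=v$ and $i_F\le\rho_0i_0$. Then $I_F(h)\le\rho_0h^\top Vh$ for every design, and so $\Sigma_F\ge V^{-1}/\rho_0$.

In (i), let $Y$ be the sum of a Poisson number of independent gamma variables. Take the gamma shape, the gamma rate and the Poisson mean to be, respectively,
$$\alpha=\frac{\gamma}{1-\lambda},\qquad\frac{(\alpha+1)\mu^{1-\lambda}}{\phi},\qquad\frac{(\alpha+1)\mu^\gamma}{\alpha\phi}.$$
Then $EY=\mu$ and $\operatorname{Var}Y=\phi\mu^\lambda$. The information in the number and the sizes of the summands is
$$\frac{(\alpha+1)\mu^\gamma}{\alpha\phi}\{\gamma^2+\alpha(1-\lambda)^2\}=(3-2\lambda)^2\,i_0.$$
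The information in their sum is no larger.

In (ii), let $Y=jN_1+(j+1)N_2$. Here $N_1$ and $N_2$ are independent Poisson variables with means $\mu(j+1-\phi)/j$ and $\mu(\phi-j)/(j+1)$. Then $EY=\mu$ and $\operatorname{Var}Y=\phi\mu$. The information in $(N_1,N_2)$ is
$$\frac{\mu(2j+1-\phi)}{j(j+1)}=\rho_0\,i_0.$$

*Lower bounds.* Take $X=(Z,W)$, where $W$ is a fair sign independent of $Z$. Take $\beta_0=(1,0)^\top$ and $c=(0,1)^\top$. Then $R=(0,W)$, and both $V$ and $I_F$ are diagonal. The ratio in the definition of $\rho^*$ becomes
$$\inf_F\ \frac{\int w\,i_F\,d\tau}{\int w\,i_0\,d\tau},\qquad w=f\,\frac{d\tau}{dt}.$$
Families without a score can be ignored, since their information is infinite.

Let $\eta_0\ge0$ be smooth and positive exactly on $(-2,-1)$, and put $\eta(\tau)=\eta_0(\tau/r)$ for large $r$. Choose the density of $Z$ so that, up to a constant factor, $w=\eta^2e^{-\gamma\tau}$. Conditions C1–C4 hold. As $r\to\infty$, the integral $\int wi_0=\phi^{-1}\int\eta^2$ grows linearly, $\int|\eta\eta'|$ stays constant, and $e^{\gamma\tau}\to0$ uniformly on the support of $\eta$.

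Write $E_\tau$ for expectation under the member of $F$ with mean $e^\tau$. For a test function $s(\tau,y)$, the inequality $\ell^2\ge2s\ell-s^2$ and (2.2) give
$$\int wi_F\,d\tau\ge\int e^{-\gamma\tau}E_\tau\big\{\eta^2(2\gamma s-2\partial_\tau s-s^2)-4\eta\eta's\big\}\,d\tau. \tag{A.13}$$

For (ii), take $s=1\{y\ge1\}$, which agrees on $S$ with a smooth function. The right side of (A.13) is
$$\int e^{-\tau}(\eta^2-4\eta\eta')\,E_\tau s\,d\tau.$$
Since $(y-j)(y-j-1)\ge0$ for integer $y$,
$$e^\tau\ \ge\ E_\tau s\ \ge\ \frac{(2j+1)E_\tau Y-E_\tau Y^2}{j(j+1)}\ \ge\ e^\tau\,\frac{2j+1-\phi-e^\tau}{j(j+1)}.$$
The middle inequality is that of Dawson and Sankoff (1967). Divide by $\int wi_0$ and let $r\to\infty$. This proves (ii).

For (i), put
$$\nu=3-2\lambda=2\gamma-1,\qquad x=\nu\,y\,e^{(1-\lambda)\tau}/\phi.$$
By (1.2), uniformly in $F$ and on the support of $\eta$,
$$E_\tau x=\nu\,i_0,\qquad E_\tau x^2\le\nu^2i_0\{1+o(1)\}. \tag{A.14}$$
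Take $s=2\gamma-x-u(x)$. Since $\partial_\tau x=(1-\lambda)x$, expansion gives
$$2\gamma s-2\partial_\tau s-s^2=2\nu x-x^2+e(x),$$
where
$$e=2(\gamma-x)u+2(1-\lambda)xu'-u^2.$$

If $0<\lambda<1$, choose $u=2\gamma\epsilon(1-x)/(x^2+\epsilon)$. Then
$$s=\nu x+\frac{2\gamma x^2(1-x)}{x^2+\epsilon},\qquad e=\frac{4\gamma\epsilon x^2}{x^2+\epsilon}\Big\{\frac{(1-x)(\lambda-\gamma x)}{x^2+\epsilon}-(1-\lambda)\Big\}.$$
Because $\lambda>0$, there is $x_0>0$ such that the expression in braces is nonnegative for $|x|\le x_0$ and $\epsilon\le x_0^2$. For $|x|>x_0$ it is bounded uniformly in $\epsilon$. So on the whole real line,
$$e\ge-C\epsilon x^2,\qquad|s-\nu x|\le C_\epsilon x^2.$$

If $\lambda\le0$, then $x\ge0$, and we choose $u=2\gamma\epsilon/(x+\epsilon)$. Then $|s|\le C_\epsilon x$ and
$$e=\frac{4\gamma\epsilon x}{x+\epsilon}\Big(\frac1{x+\epsilon}-1\Big)\ge-\gamma\epsilon x.$$

In both cases $s$ and $\partial_\tau s$ grow at most linearly in $y$, so (A.13) applies. By (A.14), $|E_\tau s|\le C_\epsilon i_0$, and
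$$E_\tau\{2\nu x-x^2+e(x)\}\ge\{\nu^2-C\epsilon-o(1)\}\,i_0.$$
Therefore, uniformly in $F$,
$$\int wi_F\,d\tau\ge\{\nu^2-C\epsilon-o(1)\}\int wi_0\,d\tau-C_\epsilon\int|\eta\eta'|\,d\tau.$$
Divide by $\int wi_0\,d\tau$, let $r\to\infty$, and then let $\epsilon\to0$. This gives $\rho^*\ge(3-2\lambda)^2$. ∎

## References

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* 35, 1545–1552.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334.

Crowder, M. (1987). On linear and quadratic estimating functions. *Biometrika* 74, 591–597.

Dawson, D. A. and Sankoff, D. (1967). An inequality for probabilities. *Proc. Amer. Math. Soc.* 18, 504–507.

Delecroix, M., Härdle, W. and Hristache, M. (2003). Efficient estimation in conditional single-index regression. *J. Multivariate Anal.* 86, 213–226.

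Firth, D. (1987). On the efficiency of quasi-likelihood estimation. *Biometrika* 74, 233–245.

Godambe, V. P. and Heyde, C. C. (1987). Quasi-likelihood and optimal estimation. *Internat. Statist. Rev.* 55, 231–244.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Jørgensen, B. (1987). Exponential dispersion models. *J. Roy. Statist. Soc. B* 49, 127–162.

Li, B. and McCullagh, P. (1994). Potential functions and conservative estimating functions. *Ann. Statist.* 22, 340–356.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73, 13–22.

Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *Ann. Statist.* 41, 250–268.

McCullagh, P. (1983). Quasi-likelihood functions. *Ann. Statist.* 11, 59–67.

McCullagh, P. and Nelder, J. A. (1989). *Generalized Linear Models*, 2nd ed. Chapman and Hall.

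Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* 38, 301–339.

Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. *Ann. Statist.* 10, 475–478.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57, 1403–1430.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika* 61, 439–447.

Wefelmeyer, W. (1996). Quasi-likelihood models and optimal inference. *Ann. Statist.* 24, 405–422.

Wijsman, R. A. (1973). On the attainment of the Cramér–Rao lower bound. *Ann. Statist.* 1, 538–542.

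Zhu, L. and Feng, Z. (2010). Bounds smaller than the Fisher information for generalized linear models. arXiv preprint.
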